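# Tight Bounds for Approximate-Clone Partitions with Few Voters or Small Clones

Claude

*Autonomous unpublished manuscript*

**Abstract.** A set of candidates is a $q$-approximate clone if no voter ranks more than $q$ other candidates between its first and last members. Faliszewski et al. (2025) showed that partitioning the candidates into few such clones, each of size at most $b$, is NP-hard for 17 voters but fixed-parameter tractable in $q$. We prove NP-hardness for two voters and $b=3$, and we determine how far the dependence on $q$ can be improved. If the number of voters is bounded by a constant $n\ge2$, or the clone size by a constant $b\ge3$, then the optimal base of the exponential dependence on $q$ equals that of SAT parameterized by pathwidth. Thus it is 2 if and only if the Primal Pathwidth SETH holds. With neither bound, we give an $O^*(64^q)$ algorithm. For each fixed $b\ge3$ we also show, with no complexity assumption, that the optimal base for the size of exact linear programming formulations is 2.

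## 1 Introduction

Suppose that two agencies rank the same universities, and we wish to divide the universities into small groups whose members look alike to both. Ideally, each group would occupy consecutive positions in both rankings. Such groups are called *clones* (Tideman, 1987) and are easy to find (Elkind et al., 2012). Since one misplaced candidate destroys a clone, Faliszewski, Janeczko, Lisowski, Pekárková, and Schlotter (2025) introduced *approximate clones*, which tolerate $q$ intruders in each vote. Their problem Approximate-Clone Partition asks for a partition of the candidates into at most $t$ such clones, each of size at most $b$. Other relaxations of clones were studied axiomatically by Delemazure (2026).

Faliszewski et al. proved that the problem is NP-hard for $b=3$ with unboundedly many voters, and for 17 voters with unbounded $b$. They also gave an FPT algorithm for the parameter $q$. They do not state its running time, but a direct count of its guesses gives $O^*(2^{O(q^2)})$. We know of no later improvement of these results.

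One might hope that elections with very few voters admit much faster algorithms. To make this precise, let $\beta\le2$ be the optimal base for SAT parameterized by pathwidth. The Primal Pathwidth SETH of Lampis (2025), or pw-SETH, says that $\beta=2$. We obtain the following results:

1. The problem is NP-complete for two voters and $b=3$. Lowering either number makes it polynomial-time solvable (Section 3).
2. If the number of voters is bounded by a constant $n\ge2$, or the clone size by a constant $b\ge3$, then the optimal base for the parameter $q$ is exactly $\beta$. In particular, time $O^*((2+\varepsilon)^q)$ suffices in these cases, and time $O^*((2-\varepsilon)^q)$ is achievable for some $\varepsilon>0$ if and only if pw-SETH fails. With neither bound, the base lies between $\beta$ and $\beta^6$ (Section 4.1).
3. For fixed $b\ge3$, the convex hull of the clone partitions has a linear programming formulation of size $O^*(2^q)$. Unconditionally, size $O^*((2-\varepsilon)^q)$ is not achievable, even for two voters and $b=3$ (Section 4.2).

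Our lower bounds come from a single construction. A two-voter election is a set of points in the plane, and encoding formulas by chains of points is a classic way to show hardness of planar clustering (Fowler et al., 1981; Feder and Greene, 1988). The new difficulty is that each position of a vote holds only one candidate, so even distant parts of the construction compete for positions. We arrange the chains so that each bit carried through the election costs only $1+\varepsilon$ intruders. The matching upper bound builds on the known connection between width and nondeterministic memory (Monien and Sudborough, 1985; Iwata and Yoshida, 2015). The third result uses our construction to transfer a bound of Kwan et al. (2022) to elections.

Proofs of the statements marked with $\star$ are in the appendix.

## 2 Preliminaries

We let $[k]=\{1,\dots,k\}$. The notation $O^*$ suppresses factors polynomial in the input size. Their degree may depend on quantities declared constant, such as $\varepsilon$.

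**Elections.** An election $E=(C,V)$ consists of $m$ candidates and $n$ voters, each of whom strictly ranks $C$. We write $\mathrm{pos}_v(c)$ for the position of candidate $c$ in vote $v$, and we let
$$\mathrm{dist}(c,d)=\max_{v\in V}|\mathrm{pos}_v(c)-\mathrm{pos}_v(d)|.$$

**Approximate Clones and Clone Partitions.** A nonempty set $X\subseteq C$ is a *$q$-clone* if every voter ranks at most $q$ nonmembers between its first and last members. Equivalently,
$$\mathrm{dist}(c,d)<|X|+q\qquad\text{for all }c,d\in X.\tag{1}$$
A *$(q,b)$-partition* is a partition of $C$ into $q$-clones of size at most $b$. Its *incidence vector* has one 0/1 coordinate for each $q$-clone of size at most $b$.

> **Approximate-Clone Partition**
> **Input:** An election $E$ and integers $q\ge0$ and $b,t\ge1$.
> **Question:** Does $E$ have a $(q,b)$-partition with at most $t$ clones?

**Remark 2.1.** Faliszewski et al. describe approximate clones both by the number of intruders and by an inequality that amounts to (1) with $b$ in place of $|X|$. The two descriptions differ when $|X|<b$. We follow the first, on which their FPT proof relies, and call the second the *window variant*. Corollary 3.5 shows that the choice matters.

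**Computational Complexity.** A *path decomposition* of a CNF formula is a sequence of sets of variables, called bags. Each variable belongs to a nonempty interval of bags, and the variables of each clause appear together in some bag. The *width* is the largest bag size minus one.

We let $\beta$ be the infimum of all $c\ge1$ such that satisfiability can be decided in time $O^*(c^p)$, given a path decomposition of width $p$. Dynamic programming takes time $O^*(2^p)$, and pw-SETH is equivalent to $\beta=2$ (Lampis, 2025). If it fails, then formulas with $N$ variables and clauses of unrestricted length can be decided in time $O^*((2-\varepsilon)^N)$. The recently announced subexponential SAT algorithms concern clauses of fixed length (see Kundu et al., 2026). None of our theorems assumes a particular value of $\beta$.

The *incidence graph* of a formula joins each clause to its variables. Each edge has the sign of the corresponding literal. We use the following crossover gadget.

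**Proposition 2.2** (Lichtenstein, 1982). *There is a CNF formula whose incidence graph has a plane drawing with variables $u_1,u_2,u_1',u_2'$ on the outer face, in this cyclic order, such that an assignment to these variables extends to a satisfying one exactly if $u_1=u_1'$ and $u_2=u_2'$.*

## 3 Hardness of Finding Clone Partitions for Two Voters

We show that two voters can simulate any formula, using about as many intruders as the formula's width.

**Theorem 3.1.** *For each $\varepsilon>0$ there is a polynomial-time algorithm that, given a CNF formula $\varphi$ with a path decomposition of width $p$, outputs a two-voter election $E$, integers $t$ and $q\le(1+\varepsilon)p+O_\varepsilon(1)$, and a linear map $\Lambda$ such that:*

1. *every $(q,3)$-partition of $E$ has at least $t$ clones, and*
2. *$\Lambda$ maps the set of incidence vectors of $(q,3)$-partitions with exactly $t$ clones onto the set of satisfying assignments of $\varphi$.*

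We first turn the formula into a sequence of local operations. Fix an integer $g\ge1$. A *program* has $N\ge2$ registers, each holding $g$ bits, and a sequence of gates. A *gate* is a pair $(j,R)$ with $j\in[N-1]$ and $R\subseteq\{0,1\}^{2g}\times\{0,1\}^{2g}$. A *run* starts with arbitrary register contents and executes all gates in order. Executing $(j,R)$ replaces the joint content $a$ of registers $j$ and $j+1$ by an *output* $a'$ with $(a,a')\in R$.

**Lemma 3.2** ($\star$). *Given $\varphi$ and its decomposition, one can compute in polynomial time a program with $N=\lceil(p+1)/g\rceil+1$ registers and designate, for each variable of $\varphi$, an output bit of some gate. The assignments that runs give to the designated bits are exactly the satisfying assignments of $\varphi$.*

A chain of points will enforce an implication between two bits. Enforcing equality by two chains would double $q$. To avoid this, we use words of equal Hamming weight, as in the reduction to Hitting Set of Cygan et al. (2016).

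Fix an even $\ell$ such that $g=\lfloor\log_2\binom{\ell}{\ell/2}\rfloor$ satisfies $\ell\le(1+\varepsilon)g$. This is possible because $\binom{\ell}{\ell/2}\ge2^\ell/(\ell+1)$. Fix an injection $\mathrm{enc}$ from $\{0,1\}^g$ to the words of length $\ell$ with exactly $\ell/2$ ones. We apply it to pairs of registers by concatenation.

A *gadget* is a CNF formula with distinguished variables $\mathrm{in}_j,\mathrm{out}_j$ for $j\in[2\ell]$ and $\mathrm{val}_j$ for $j\in[2g]$. Its graph is the incidence graph with additional dangling edges, called *stubs*: a negative one at each $\mathrm{in}_j$ and a positive one at each $\mathrm{out}_j$. The *coarse grid* has nodes $10\mathbb Z^2$, joined by horizontal and vertical *segments* of length 10.

**Lemma 3.3** ($\star$). *There is a constant $D$, divisible by 20, such that every relation $R\subseteq\{0,1\}^{2g}\times\{0,1\}^{2g}$ has a gadget with the following properties.*

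1. *The values of $(\mathrm{in},\mathrm{out},\mathrm{val})$ in satisfying assignments are exactly the triples $(\mathrm{enc}(a),\mathrm{enc}(a'),a')$ with $(a,a')\in R$.*
2. *The graph has maximum degree three, and every variable has a positive and a negative edge that are not stubs.*
3. *The graph is drawn without crossings in the square $[0,2\ell D]\times[D/2,\,2\ell D+D/2]$. Its vertices are nodes of the coarse grid, and its edges are unions of segments.*
4. *The stubs of $\mathrm{in}_j$ and $\mathrm{out}_j$ end at $(0,jD)$ and $(2\ell D,jD)$, respectively. The drawing meets the boundary of the square nowhere else.*
5. *At each variable of degree three, the two edges of equal sign leave in opposite directions.*

*Proof of Theorem 3.1.* We take the program from Lemma 3.2 and convert it successively into a plane formula, a point set, and an election.

**Placing the Gadgets.** Let $W=\ell N$. For $i\in[W]$, *lane* $i$ is the line $y=iD$. Register $j$ owns lanes $(j-1)\ell+1,\dots,j\ell$. If the $k$-th gate is $(j,R)$, then we place a fresh copy of the gadget for $R$, translated by
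$$\bigl(2k(W+1)D,\ (j-1)\ell D\bigr).$$
We call its square a *box*. This box meets exactly the lanes of registers $j$ and $j+1$.

All boxes lie in the strip $0<y<(W+1)D$ and have width $2\ell D\le WD$. Hence both $x+y$ and $x-y$ are positive on each box, and both vary there by less than $2(W+1)D$. More precisely, on the $k$-th box their ratios to $(W+1)D$ lie in $(2k,2k+2)$ and $(2k-1,2k+1)$, respectively. So **every line of slope $\pm1$ meets at most one box**.

Whenever two boxes are consecutive on a lane, we extend the output stub of the first along the lane to the end of the input stub of the second. There we place the clause $\mathrm{out}\vee\neg\mathrm{in}$ on the two corresponding variables. We then delete the unused stubs. The result is a plane drawing of the incidence graph of a formula $\Psi$.

The new clauses say that the word a gate reads from a register is coordinatewise at most the word last written there. Both words have $\ell/2$ ones, so this holds exactly if they are equal. Thus the satisfying assignments of $\Psi$ describe exactly the runs of the program. Their restrictions to the $\mathrm{val}$ variables of the designated bits are exactly the satisfying assignments of $\varphi$.

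**The Point Set.** Let $L=\mathbb Z^2\cup(\mathbb Z+\frac12)^2$. All $\ell_1$-distances in $L$ are integers. We call two points *adjacent* if their $\ell_1$-distance is 1.

We start with all integer points of the drawing. As the drawing is a union of segments, two of these points are adjacent exactly if they are consecutive on an edge.

Let $z$ be an integer point in the interior of a segment. Let $e$ be a unit vector along the segment and $f$ a unit vector perpendicular to it. A *detour at $z$ towards $f$* replaces $z$ by the two points $z+(f-e)/2$ and $z+(f+e)/2$. This lengthens the path from $z-e$ to $z+e$ by one step. We make two kinds of detours:

1. Let $u$ be a variable of degree three. Its edges of equal sign leave in some directions $\pm e$, and its third edge in a direction $-f$. We make detours at $u+e$ and $u-e$, both towards $f$.
2. Afterwards, on each edge whose path has an even number of steps, we make a detour at the midpoint of one of its segments inside a box.

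Let $P$ be the resulting point set and $G$ its adjacency graph. All new points lie in boxes.

We check which adjacencies the detours create. A new point $z+(f\pm e)/2$ is adjacent to four integer points: $z$, $z\pm e$, $z+f$, and $z+f\pm e$. The first was removed, and the second is its neighbor on the path. Each of the last two either lies off the coarse grid or equals $u+f$ in a detour of the first kind. No edge leaves $u$ in direction $f$, so neither belongs to $P$.

Each new point is at distance 1 from the point that it replaces. Replaced points are at distance at least 4 from each other, except for the pairs $u\pm e$. Hence the only adjacent new points from different detours are the pairs $u+(f\pm e)/2$.

Consequently, $G$ is obtained from the incidence graph of $\Psi$ in two steps. Each edge is replaced by a path of odd length at least 11. Then two neighbors of a variable are joined whenever their edges have equal sign. In particular, cliques of $G$ have at most three points.

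**Clique Partitions.** Write the path from a variable $u$ to a clause as $u=z_0,z_1,\dots,z_{2j+1}$, and call the points with even indices *heavy*. Let $\tau$ be the number of heavy points in $P$. They are pairwise nonadjacent, so every partition of $G$ into cliques has at least $\tau$ parts.

Given a partition into exactly $\tau$ cliques, set a variable to true if its clique contains a neighbor on a positive edge, and to false otherwise. We claim that the assignments obtained in this way are exactly those satisfying $\Psi$.

In such a partition, each clique contains a heavy point. So each clause $z_{2j+1}$ shares a clique with the point $z_{2j}$ of one of its paths. The point $z_{2j-1}$ is not adjacent to $z_{2j+1}$, so it must join its other heavy neighbor, $z_{2j-2}$. Continuing along the path, we find that $z_1$ joins $u$. If the edge is positive, then $u$ is true. If it is negative, then $z_1$ is adjacent to no neighbor of $u$ on a positive edge, so $u$ is false. Either way, the clause is satisfied.

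Conversely, take a satisfying assignment. On each path and for each $i<j$, put $z_{2i+1}$ with $z_{2i}$ if the literal of the path is true, and with $z_{2i+2}$ otherwise. Put each clause with the point $z_{2j}$ of one of its paths whose literal is true. This gives $\tau$ cliques. Since every variable has a positive edge, they yield the assignment that we started with.

**Assigning Positions.** For $z=(x,y)\in L$, let $\xi_1(z)=x+y$ and $\xi_2(z)=x-y$. Both are positive integers on $P$. For points at $\ell_1$-distance $d$ we have $\max_i|\xi_i(z)-\xi_i(z')|=d$. Voter $i$ will rank the points by $\xi_i$, and we need to break ties without distorting distances.

A *slot* is a point of $L$ that lies on a lane or in a box. Every point of $P$ is a slot. For a slot $z=(x,y)$, let $\rho_i(z)$ be the number of slots that have the same value of $\xi_i$ and height at most $y$. A line $\xi_i=\text{const}$ through a slot contains exactly one slot on each lane. It also contains at most $\gamma=4\ell D+1$ slots in boxes, because it meets at most one box. Therefore
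$$\lfloor y/D\rfloor\le\rho_i(z)\le\lfloor y/D\rfloor+\gamma.\tag{2}$$
We set
$$K=W+2\gamma+6,\qquad q=K+\gamma+1,\qquad \pi_i(z)=K\xi_i(z)+\rho_i(z).$$
Since $1\le\rho_i(z)\le K-3$, the map $\pi_i$ is injective on $P$, and none of its values is congruent to $0$, $-1$, or $-2$ modulo $K$.

If $z,z'\in P$ are at $\ell_1$-distance $d$, then (2) gives $|\rho_i(z)-\rho_i(z')|\le d+\gamma$. Hence
$$(K-1)d-\gamma\ \le\ \max_{i\in[2]}|\pi_i(z)-\pi_i(z')|\ \le\ (K+1)d+\gamma.\tag{3}$$
The middle term is at most $q$ for adjacent points. For distinct nonadjacent points it is at least $2K-\gamma-2\ge q+3$.

**The Election.** Let $M$ be the least integer that is congruent to $|P|$ modulo 3 and exceeds all values of $\pi_1$ and $\pi_2$ on $P$ by at least $4K$. The candidates form four *groups*: the set $P$ and dummy sets $A_1,A_2,S$ with
$$|A_1|=|A_2|=M-|P|\ge4K,\qquad |S|=3K.$$
Each dummy set has a fixed internal order, which both voters follow. Voter $i\in[2]$ puts each $z\in P$ at position $\pi_i(z)$ and fills the rest of the first $M$ positions with $A_i$. The voter then ranks $S$, and finally $A_{3-i}$. We set $t=\tau+(|A_1|+|A_2|+|S|)/3$.

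**Correctness.** Candidates from different groups have $\mathrm{dist}>2K$. This is immediate unless the groups are $A_i$ and $S$. In that case, the $j$-th member of $A_i$ is at least $|A_i|-j+1$ positions from $S$ in one vote and at least $j$ positions from $S$ in the other. One of these numbers exceeds $2K$.

As $q+3\le2K$, no $q$-clone of size at most three meets two groups. By (1) and (3), such clones within $P$ are exactly the cliques of $G$.

Each dummy set splits into consecutive triples, and these are $q$-clones. The only case to check is $A_i$ in vote $i$. Any $K$ consecutive positions among the first $M$ hold at least three members of $A_i$, so each triple fits into $K\le q$ consecutive positions.

Thus every $(q,3)$-partition has at least $t$ clones. Those with exactly $t$ clones restrict on $P$ to precisely the partitions into $\tau$ cliques. The value of a variable $u$ is a linear function of the incidence vector: it is the sum of the coordinates of the clones that contain $u$ and a neighbor on a positive edge. These functions, taken for the designated bits, form $\Lambda$.

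Finally, $\ell$, $D$, and $\gamma$ depend only on $\varepsilon$. So the construction takes polynomial time, and $q=\ell N+3\gamma+7\le(1+\varepsilon)p+O_\varepsilon(1)$. $\square$

Every formula has a path decomposition with a single bag, which gives the following result.

**Corollary 3.4.** *Approximate-Clone Partition is NP-complete, even if $n=2$ and $b=3$.*

Both numbers are optimal unless P = NP. With one voter, it suffices to cut the vote into blocks of at most $b$ candidates. For $b\le2$, the problem reduces to matching (Faliszewski et al., 2025, Proposition 4.2).

The same election shows that fixed-parameter tractability in $q$ does not extend to the window variant unless P = NP.

**Corollary 3.5.** *The window variant, with $b$ part of the input, is NP-complete even if $n=2$ and $q=0$.*

*Proof.* Membership in NP is clear. Take the election above, with imperfection level 0 and $b=K+\gamma+2$. A set is now allowed exactly if its members have pairwise $\mathrm{dist}\le K+\gamma+1$, as the size bound then holds automatically. No allowed set meets two groups, and the allowed subsets of $P$ are the cliques of $G$.

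Both voters order each dummy set identically. So repeatedly removing the longest allowed prefix partitions it optimally. Let $\sigma$ be the total number of parts that this produces for the three dummy sets. Then $\tau+\sigma$ parts suffice if and only if $\varphi$ is satisfiable. $\square$

## 4 Optimal Dependence on the Imperfection Level

We now match Theorem 3.1 with upper bounds, first for running time and then for linear programs. Table 1 summarizes the results.

| | $b\ge3$ bounded | $b$ unbounded |
|---|---|---|
| Running time, $n\ge2$ bounded | $\beta$ (T4.1) | $\beta$ (T4.1) |
| Running time, $n$ unbounded | $\beta$ (T4.1) | in $[\beta,\beta^6]$ (T4.1) |
| Formulation size, $n\ge2$ | 2 (T4.4) | not considered |

*Table 1: The optimal base of the exponential dependence on $q$. Under pw-SETH, $\beta=2$.*

### 4.1 Running Time

For $n,b\in\mathbb N\cup\{\infty\}$, consider the instances with at most $n$ voters and size bound at most $b$. Let $\alpha(n,b)$ be the infimum of all $c\ge1$ such that these instances can be solved in time $O^*(c^q)$.

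**Theorem 4.1.** *If $n\ge2$, $b\ge3$, and at least one of them is finite, then $\alpha(n,b)=\beta$. Moreover, $\beta\le\alpha(\infty,\infty)\le\beta^6$, and the unrestricted problem can be solved in time $O^*(64^q)$.*

To prove the upper bounds, we find partitions nondeterministically with little memory and apply the following standard translation.

**Lemma 4.2** ($\star$). *Consider a nondeterministic polynomial-time algorithm with read-only input $I$. Suppose that it uses an array of $s\le|I|^{O(1)}$ bits and $O(\log|I|)$ further bits. Given $I$ and $s$, one can compute in polynomial time a CNF formula that is satisfiable exactly if the algorithm accepts, along with a path decomposition of width $s+O(\log|I|)$.*

**Proposition 4.3.** *For each fixed $k\ge1$, an instance $I$ of Approximate-Clone Partition can be reduced in polynomial time to a CNF formula with a path decomposition of width*
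$$(1+1/k)\,q+(k+1)\lambda+O(\log|I|),\qquad\text{where }\lambda=\min\bigl\{2q,\ \min(n,b)\lceil\log_2(q+1)\rceil\bigr\}.$$

*Proof.* We may assume that $q,b,t\le m$. Let the first vote be $c_1\succ\dots\succ c_m$. We sweep through this vote. A large clone may be too expensive to store, so we store a suitable superset and choose its members along the way.

**Containers.** For $s\in[b]$, say that candidates $c$ and $d$ are in *$s$-conflict* if $\mathrm{dist}(c,d)\ge s+q$. An *$s$-container* is a set with no $s$-conflict. By (1), all its subsets of size $s$ are $q$-clones.

Let $X$ be a $q$-clone of size $s$ whose first member is $c_a$, and let $Z=\{c_j\in C: a\le j<a+s+q\}$. Then $X\subseteq Z$ and $|Z\setminus X|\le q$. Given $s$ and $a$, we can name an $s$-container that includes $X$ in three ways.

1. For each member of $X$, list how many members of $Z\setminus X$ precede it in the first vote. This determines $X$ itself and takes at most $b\lceil\log_2(q+1)\rceil$ bits.
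2. For each voter $v$, specify the first member $d_v$ of $X$ in that vote. It is among the first $q+1$ members of $Z$ in the vote, so this takes $n\lceil\log_2(q+1)\rceil$ bits. The container consists of all $c\in Z$ with $0\le\mathrm{pos}_v(c)-\mathrm{pos}_v(d_v)<s+q$ for every $v$.
3. Let $U$ be the vertex set of a fixed maximal matching in the graph of $s$-conflicts on $Z$. Each matching edge meets $Z\setminus X$, so $|U|\le2q$. By maximality, $Z\setminus U$ has no conflict. Specify $Y=X\cap U$ using $2q$ bits. The container consists of $Y$ and all members of $Z\setminus U$ that conflict with no member of $Y$.

We use the shortest of the three schemes, so names have $\lambda$ bits. We precompute the matchings for all $s$ and $a$ and append them to the input. Membership in a named set can then be tested with $O(\log|I|)$ additional bits. By trying all pairs, we can also check within this space that the set is an $s$-container.

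**The Sweep.** Let $h=\lfloor(1+1/k)q\rfloor+1$. The algorithm keeps an index $i$, initially 1, and one mark bit for each candidate in the *window* $\{c_j\in C:i\le j<i+h\}$. It also keeps up to $k+1$ *records*, each consisting of $s$, $a$, a name, and a counter. It nondeterministically performs the following moves.

- *Create* a record for some $s\in[b]$, check that it names an $s$-container, and set its counter to $s$. This move may be used at most $t$ times.
- *Assign* an unmarked candidate in the window to a record whose container includes it. Mark the candidate, decrease the counter, and delete the record if the counter reaches zero.
- *Advance* $i$ by one, provided that $c_i$ is marked. A candidate entering the window is unmarked.

The algorithm accepts if $i=m+1$ and no record remains. It makes at most $3m$ moves and uses $h+(k+1)\lambda+O(\log|I|)$ bits.

**Correctness.** An accepting computation assigns each candidate exactly once, and each record receives exactly $s$ members of its $s$-container. This gives a $(q,b)$-partition with at most $t$ clones.

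Conversely, fix such a partition. We use one record for each clone. For $i=1,\dots,m$ we proceed in three steps:

1. For each clone that has a record and whose last member is in the window, assign all its remaining members.
2. If $c_i$ is unmarked, assign it, first creating the record of its clone if necessary.
3. Advance.

After the first step, every clone that still has a record starts before the window and ends after it. It therefore contains at least $h-q$ of the $h$ candidates in the window. The clones are disjoint and $(k+1)(h-q)>h$, so at most $k$ records remain. Hence there is room for the record needed in the second step, and the algorithm accepts. Lemma 4.2 completes the proof. $\square$

*Proof of Theorem 4.1.* By Theorem 3.1, an $O^*(c^q)$ algorithm for two voters and $b=3$ decides satisfiability in time $O^*(c^{(1+\varepsilon)p})$, for every $\varepsilon>0$. So $\alpha(n,b)\ge\alpha(2,3)\ge\beta$.

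If $n$ or $b$ is bounded, then $\lambda=O(\log|I|)$. Proposition 4.3 gives $\alpha(n,b)\le\beta^{1+1/k}$ for every $k$, and thus $\alpha(n,b)\le\beta$. In general, taking $k=1$ gives width at most $6q+O(\log|I|)$. This yields both $\alpha(\infty,\infty)\le\beta^6$ and the running time $O^*(2^{6q})$. $\square$

### 4.2 Linear Programs

Faliszewski et al. suggest ILP solvers for practical instances, so it is natural to ask how large a linear program must be to describe the partitions exactly. Let $\mathrm{CP}(E,q,b)$ be the convex hull of the incidence vectors of all $(q,b)$-partitions. The *extension complexity* $\mathrm{xc}$ of a polytope is the least number of inequalities in a linear description of it, with auxiliary variables and equations allowed. It does not increase when we pass to a face or to a linear image.

We use two known facts. The *nonnegative rank* of a matrix is the least number of nonnegative rank-one matrices that sum to it.

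- **(Yannakakis, 1991.)** If affine functions $f_a$ are nonnegative on a polytope $F$ and the points $w_x$ lie in $F$, then the matrix $(f_a(w_x))_{a,x}$ has nonnegative rank at most $\mathrm{xc}(F)+1$.
- **(Kwan et al., 2022, proof of Theorem 3.1, using Sgall, 1999.)** Let $r\ge4$, and let $Q$ be the set of multiples of $\lceil\sqrt r\rceil$ in $\{0,\dots,r\}$. The matrix with entries $H_{a,x}=\prod_{j\in Q}(a\cdot x-j)^2$, for $a,x\in\{0,1\}^r$, has nonnegative rank at least $2^{r-O(\sqrt r\log r)}$.

**Theorem 4.4.** *Every election with $m$ candidates satisfies $\mathrm{xc}(\mathrm{CP}(E,q,b))\le2^{q+b}m^b$. Conversely, for all fixed $b\ge3$, $\delta\in(0,1)$, and $c\ge0$, there are infinitely many pairs of a two-voter election $E$ and an integer $q$ such that*
$$\mathrm{xc}(\mathrm{CP}(E,q,b))>(2-\delta)^q\,m^c.$$

*Proof.* **Upper Bound.** Let the first vote be $c_1\succ\dots\succ c_m$. We form an acyclic digraph. Its nodes are $C$ and all sets $T\subsetneq C$ that contain no $c_j$ with $j\ge i+q+b$, where $c_i$ is the first candidate missing from $T$. For each $q$-clone $X\subseteq C\setminus T$ of size at most $b$ that contains $c_i$, there is an arc from $T$ to $T\cup X$, labeled $X$. By (1), the set $T\cup X$ is a node.

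There are at most $m2^{q+b}$ nodes other than $C$, each with at most $m^{b-1}$ outgoing arcs. The paths from $\emptyset$ to $C$ correspond to the $(q,b)$-partitions. Their convex hull is the polytope of unit flows, which needs one inequality per arc. Summing the flow over arcs with equal labels maps it onto $\mathrm{CP}(E,q,b)$.

**Lower Bound.** Setting the coordinates of larger clones to zero shows that $\mathrm{CP}(E,q,3)$ is a face of $\mathrm{CP}(E,q,b)$. So we may take $b=3$.

Let $\varphi_r$ have variables $x_1,\dots,x_r$ and a variable $y_T$ for each nonempty $T\subseteq[r]$ with $|T|\le2|Q|$. Its clauses express $y_T\leftrightarrow\bigwedge_{i\in T}x_i$. The formula has size $2^{O(\sqrt r\log r)}$, and the bags $\{x_1,\dots,x_r,y_T\}$ form a path decomposition of width $r$.

Each $x\in\{0,1\}^r$ extends to a unique satisfying assignment $w_x$. Let $F$ be the convex hull of these assignments. For fixed $a$, the entry $H_{a,x}$ is a polynomial in $x$ of degree at most $2|Q|$. Using $x_i^2=x_i$ and replacing each nonconstant monomial by its variable $y_T$, we obtain an affine function $f_a$ with $f_a(w_x)=H_{a,x}\ge0$. The two facts above give $\mathrm{xc}(F)\ge2^{r-o(r)}$.

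Choose $\varepsilon>0$ with $(2-\delta)^{1+\varepsilon}<2$ and apply Theorem 3.1 to $\varphi_r$. The resulting election has $m=2^{o(r)}$ candidates, and $q\le(1+\varepsilon)r+O(1)$. The partitions with exactly $t$ clones span a face of $\mathrm{CP}(E,q,3)$, which $\Lambda$ maps onto $F$. Hence $\mathrm{xc}(\mathrm{CP}(E,q,3))\ge2^{r-o(r)}$. This exceeds $(2-\delta)^qm^c$ for all large $r$. $\square$

## 5 Summary, Conclusions, and Future Work

We have shown that two voters and clones of size at most three can simulate any formula of pathwidth $p$ with $(1+\varepsilon)p+O_\varepsilon(1)$ intruders. As long as the number of voters or the clone size stays bounded, no other instances require a larger exponential base than these. Improving on base 2 is then equivalent to refuting pw-SETH. For exact linear formulations with bounded clone size, such an improvement is impossible. This last bound does not limit the performance of ILP solvers on particular elections.

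The main remaining question is whether $\alpha(\infty,\infty)=\beta$; we have not tried to optimize the exponent 6. It would also be interesting to find assumptions, realistic for election data, under which far fewer than $q$ clones interleave at each position of a vote. Our hard instances depend on such interleaving.

## Appendix A: Missing Proofs from Section 3

*Proof of Lemma 3.2.* The first $N-1$ registers provide at least $p+1$ one-bit cells. Each variable occupies an interval of bags, so we can greedily assign cells to variables so that variables sharing a bag get different cells. One bit of the last register serves as a flag.

Swapping two neighboring registers is a gate. We can therefore apply a relation to any two registers by moving them together, applying it, and moving them back.

We process the bags in order. For each variable that first appears in the current bag, a gate overwrites its cell with an arbitrary bit. This is the designated bit of the variable. Then we check each not yet checked clause whose variables all lie in the bag. To do so, we set the flag to 0, replace it by its disjunction with each literal in turn, and apply the identity relation restricted to flag value 1.

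A cell is not overwritten while its variable is in the current bag. So a choice of designated bits extends to a run exactly if it satisfies every clause. $\square$

*Proof of Lemma 3.3.* Start with the formula on the distinguished variables that has one clause excluding each assignment forbidden by property 1. Draw its graph in $[0,2\ell]\times[\frac12,2\ell+\frac12]$, with the stubs ending at $(0,j)$ and $(2\ell,j)$ and everything else in the interior. We may assume that there are finitely many crossings, each involving two edges. We make three standard modifications, each of which preserves property 1. When a stub moves to a copy of a variable, that copy takes over the variable's name.

**Removing Crossings.** Replace each crossing by a small copy of the formula from Proposition 2.2. This cuts the edges into arcs. Replace each arc that joins two variables $u,u'$ by the clauses $u\vee\neg u'$ and $\neg u\vee u'$, drawn side by side. The last arc of an edge keeps its sign and its end at the clause or at the boundary. The drawing is now plane, and all copies along an edge are forced to be equal.

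**Shortening Clauses.** While a clause has more than three literals, take two literals $l,l'$ whose edges are consecutive around it. Replace them by a new variable $u$ and add the clause $\neg u\vee l\vee l'$. This preserves planarity.

**Splitting Variables.** Replace each variable of degree $d$ by $\max(d,2)$ copies, joined in a small cycle of implications. Attach the $d$ edges to distinct copies, in their cyclic order. The implications force all copies to be equal. Each copy has one positive and one negative edge in the cycle and at most one other edge. This gives property 2.

**Drawing on the Grid.** Move the vertices slightly so that they have rational coordinates. Within a small disk around each vertex, reroute its at most three edges to leave in distinct axis directions. Only their cyclic order must be preserved, so we can let any chosen two leave in opposite directions. This gives property 5. Replace the remainder of each edge by a sufficiently close simple path of horizontal and vertical pieces with rational corners.

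There are finitely many relations $R$, so all coordinates in all these drawings have a common denominator. Let $D$ be 20 times this denominator. Scaling by $D$ gives properties 3 and 4. $\square$

## Appendix B: Missing Proofs from Section 4

*Proof of Lemma 4.2.* We may assume that $s\ge1$, that all computations have the same length, and that each step reads and writes one array cell. For each step we introduce $O(\log|I|)$ *control variables*. They encode the state, the input position, the memory outside the array, the addressed cell, and the bits read and written. We also introduce a variable for the value of each cell at each time.

Any polynomial-time decidable condition on $O(\log|I|)$ variables can be written in polynomial time as a CNF formula on those variables. We use one such condition to relate the control variables of consecutive steps. For each step and each cell, another condition relates the control variables to the old and new values of the cell. If the cell is addressed, these values must be the bits read and written, and otherwise they must be equal. Further conditions fix the initial configuration and require acceptance at the end. The resulting formula is satisfiable exactly if some computation accepts.

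For each step $j$ and each cell $i$, in lexicographic order, we form one bag. It contains the control variables of step $j$ and of the next step, if there is one. It also contains the values of cells $1,\dots,i$ after step $j$ and the values of cells $i,\dots,s$ before step $j$. These bags form a path decomposition of width $s+O(\log|I|)$. $\square$
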